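\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\yy}{\mathbf y}
\newcommand{\uu}{\mathbf u}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}{\par\noindent\textbf{Proof}: }{\hfill $Q.E.D.$\par\medskip}

\title{Counting the frequencies of a nonexpansive optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a compact nonexpansive control problem in $\RR^d$ converges when the evaluation becomes regular. We ask what happens when the evaluation is only postponed. Suppose that all trajectories from the initial state approach the union of the ergodic classes, that is, of the minimal closed invariant sets. We prove that the value is then asymptotically quasi-periodic in the delay, with at most $d/2$ basic frequencies, which depend neither on the cost nor on the evaluation. The reason is geometric. The ergodic classes in a closed convex invariant domain form an Alexandrov space of nonnegative curvature. Its dimension $m$ and the number $k$ of frequencies satisfy $k\le m$ and $k+m\le d$, and all such pairs occur. The hypothesis on the initial state cannot be removed: we construct a problem in $\RR^3$ whose delayed value carries infinitely many rationally independent frequencies.
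\end{abstract}

\section{Introduction}

Consider the control system
\begin{equation}\label{eq:dyn}
\yy'(t)=f\big(\yy(t),\uu(t)\big),\qquad \yy(0)=y_0\in\RR^d .
\end{equation}
Controls $\uu$ are measurable maps from $\RR_+$ to a compact metric space $U$. The map $f$ is Borel, and it is Lipschitz and of linear growth in the state, uniformly in the control. We write $\yy(t,\uu,y_0)$ for the solution. An \emph{evaluation} is a probability measure $\theta$ on $\RR_+$. Given a bounded running cost $g$, the $\theta$-value \emph{delayed by} $s\ge0$ is
\begin{equation}\label{eq:delayed}
V^s_\theta(y_0)=\inf_{\uu}\int_{\RR_+} g\big(\yy(s+t,\uu,y_0)\big)\,d\theta(t),
\end{equation}
and $V_\theta=V_\theta^0$ is the usual $\theta$-value. For the Dirac mass $\delta_0$, the number $V^s_{\delta_0}(y_0)$ is the least cost attainable at the exact time $s$.

The long-run theory of nonexpansive problems began with Quincampoix and Renault \cite{QR}, who treated Ces\`aro means; see \cite{BGQ,CQ} for stochastic systems and for games. Li, Quincampoix and Renault \cite{LQR} proved that $V_\theta$ converges as $\theta$ becomes almost invariant under translations, and that the limit is
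\begin{equation}\label{eq:Vstar}
V^*(y_0)=\sup_\theta\ \inf_{s\ge0}\ V_\theta^s(y_0).
\end{equation}
Li \cite{Li} then showed that a single random control guarantees $V^*$, up to $\varepsilon$, against all sufficiently regular evaluations.

\bigskip

Two features distinguish this theory. The evaluation has to be regular, and not merely remote, because the function $s\mapsto V^s_\theta(y_0)$ in \eqref{eq:Vstar} may oscillate forever. Also, $V^*$ may depend on the initial state. We ask \emph{how complicated the oscillation can be, and whether it is related to the dependence on the initial state}.

Without control the answer is known. By Dafermos and Slemrod \cite{DS}, a bounded trajectory of a nonexpansive flow in Euclidean space is asymptotic to a rigid rotation, so it has at most $d/2$ frequencies. Duvall and Sontag \cite{DuS} describe the limit sets for other norms. With control, it is the reachable sets that evolve nonexpansively. They live in a space of infinite dimension, and their asymptotic motion need not be rigid (Example 3 below). The results of \cite{QR,LQR,Li} average this motion out, and we know of no earlier description of it in the controlled case.

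We show that the bound $d/2$ survives for every initial state whose trajectories all approach the recurrent states. More precisely, the number of frequencies is at most the dimension of the space of ergodic classes, which is the number of parameters on which $V^*$ can depend at recurrent states. For other initial states there is no bound at all, already in $\RR^3$.

The proof starts from the compact group of limits at infinity of a semigroup, a classical device \cite{dLG,DS}. This group permutes certain subsets of the ergodic classes, analogous to the cyclic classes of a Markov chain. The new observation is that these subsets form an Alexandrov space of nonnegative curvature carrying a strongly convex function. The curvature argument is the one used for quotient spaces in \cite{BGP}. The frequencies are then counted by means of two theorems on isometry groups, due to Fukaya and Yamaguchi \cite{FY} and to Harvey and Searle \cite{HS}.

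\bigskip

Section \ref{sec:prelim} contains the definitions and the results we quote. Section \ref{sec:main} states the three theorems, with examples and consequences for $V^*$. Sections \ref{sec:proof} and \ref{sec:transient} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Norms and distances in $\RR^d$ are Euclidean, and $d_H$ is the Hausdorff distance. A set is \emph{invariant} if no trajectory starting in it leaves it. The following class of problems is that of \cite{Li}.

\begin{definition}\label{def:cn}
The problem $\mathcal J=\langle U,f,g\rangle$ is \textbf{compact nonexpansive} if\\
(A.1) there is a nonempty compact invariant set $Y$;\\
(A.2) $g$ depends only on the state and is continuous on $Y$;\\
(A.3) $\sup_{a\in U}\inf_{b\in U}\langle y-z,\,f(y,a)-f(z,b)\rangle\le0$ for all $y,z\in\RR^d$.
\end{definition}

Condition (A.3) holds in particular when every field $f(\cdot,a)$ is \emph{dissipative}, that is, when one can take $b=a$. A Lipschitz field is dissipative if the symmetric part of its Jacobian is negative semidefinite almost everywhere.

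Put $TV_s(\theta)=\sup_Q|\theta(Q)-\theta(Q+s)|$, where $Q$ ranges over the Borel subsets of $\RR_+$.

\begin{proposition}[\cite{LQR}]\label{prop:LQR}
Let $\mathcal J$ be compact nonexpansive and $\varepsilon>0$. There are $S,\eta>0$ such that $|V_\theta-V^*|\le\varepsilon$ on $Y$ whenever $\sup_{s\le S}TV_s(\theta)\le\eta$. In particular $V^*$ is the limit of the Ces\`aro values.
\end{proposition}

We fix a closed \emph{convex} invariant set $D\supseteq Y$. One can always take $D=\RR^d$, and one can take $D=Y$ if $Y$ is convex. Let $R_t(y)$ be the closure of the set of all points $\yy(t,\uu,y)$, and let $R_t(A)=\bigcup_{y\in A}R_t(y)$.

\begin{definition}\label{def:rec}
An \textbf{ergodic class} is a minimal nonempty closed invariant subset of $D$. The union of the ergodic classes is denoted by $M$, and its points are called \textbf{recurrent}. A state $y_0$ is \textbf{absorbed} if $\dist(\yy(t,\uu,y_0),M)\to0$ for every control $\uu$.
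\end{definition}

Ergodic classes are also known as minimal invariant sets or invariant control sets \cite{CK,LRR}. Recurrent states are absorbed. In a compact nonexpansive problem without control, every state is absorbed.

Write $\TT^k=(\RR/2\pi\mathbb Z)^k$, a single point when $k=0$. A function $w$ on $\RR_+$ is \emph{asymptotically quasi-periodic with frequency vector} $\omega\in\RR^k$ if $w(s)-\Phi(s\omega)\to0$ for some continuous $\Phi$ on $\TT^k$.

\bigskip

For points $p,x,x'$ of a metric space, let $\tilde\angle xpx'$ be the angle at $p$ of the plane triangle with the same side lengths. A metric space is \emph{proper} if its closed balls are compact.

\begin{definition}
An \textbf{Alexandrov space of nonnegative curvature} is, in this paper, a proper geodesic space of finite Hausdorff dimension in which
$$\tilde\angle x_1px_2+\tilde\angle x_2px_3+\tilde\angle x_3px_1\le2\pi$$
for all distinct points $p,x_1,x_2,x_3$.
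\end{definition}

We use the following facts about such a space $X$.

\begin{itemize}
\item[(F1)] \cite{BGP,BBI} The dimension of $X$ is an integer $n$. Every nonempty open set has Hausdorff dimension $n$ and contains an open subset homeomorphic to $\RR^n$. If $n=1$, then $X$ is an interval or a circle. Two geodesics of the same length that leave a point at angle zero coincide. The quotient of $X$ by a compact group of isometries is again an Alexandrov space of nonnegative curvature. If $n\ge2$, the space of directions $\Sigma_o$ at any point $o$ is a compact Alexandrov space of dimension $n-1$ and curvature at least $1$ (a circle or a segment if $n=2$).
\item[(F2)] \cite{FY} The isometry group of $X$ is a Lie group.
\item[(F3)] \cite{HS} If $\TT^k$ acts effectively by isometries on a compact Alexandrov space of dimension $r$ and curvature at least $1$, then $2k\le r+1$.
\end{itemize}

Fact (F3) extends the Riemannian bound of Grove and Searle \cite{GS}. The case of a space with boundary reduces to the closed case by Perelman's doubling theorem \cite{Per}.

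\section{Main results}\label{sec:main}

The first theorem describes the dynamics on the recurrent set.

\begin{theorem}\label{thm:structure}
Let $\mathcal J$ be compact nonexpansive. Then $M$ is nonempty and closed, and it has a partition into compact connected sets, called \textbf{cells}, with the following properties.
\begin{itemize}
\item[(i)] For any cells $A,B$ and any $y\in A$ we have $\dist(y,B)=d_H(A,B)$. The set $X$ of cells, with the metric $d_H$, is an Alexandrov space of nonnegative curvature.
\item[(ii)] There are $k\ge0$, a vector $\omega\in\RR^k$ with rationally independent coordinates, and a continuous effective action of $\TT^k$ on $X$ by isometries, such that
$$R_t(A)=(t\omega)\cdot A\qquad\text{for all }A\in X,\ t\ge0 .$$
For $y\in A$ we have $d_H(R_t(y),R_t(A))\to0$. The action has a fixed point.
\item[(iii)] The ergodic classes are the unions of the cells of one orbit. They form the Alexandrov space $X/\TT^k$, whose dimension $m$ satisfies
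\begin{equation}\label{eq:km}
k\le m,\qquad k+m=\dim X\le d .
\end{equation}
\item[(iv)] If $f(y,u)$ depends on $u$ for at least one $y\in M$, then $k+m\le d-1$.
\end{itemize}
\end{theorem}

The second theorem answers our question for absorbed states.

\begin{theorem}\label{thm:values}
Let $\mathcal J$ be compact nonexpansive, and let $k\le d/2$ and $\omega$ be as in Theorem \ref{thm:structure}. For every absorbed $y_0\in Y$ there is a continuous map $K$ from $\TT^k$ to the nonempty compact subsets of $Y$ such that $d_H(R_s(y_0),K(s\omega))\to0$. The functions $\Phi_\theta(\varphi)=\min_{K(\varphi)}V_\theta$ are continuous, and
$$\sup_\theta\ \big|V_\theta^s(y_0)-\Phi_\theta(s\omega)\big|\longrightarrow0\qquad(s\to\infty).$$
\end{theorem}

The vector $\omega$ does not depend on $y_0$, $g$ or $\theta$. Suppose that the control matters at some recurrent state, as in (iv). Then the delayed values from absorbed states converge if $d\le2$, and they are asymptotically periodic if $d\le4$.

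The third theorem shows that some hypothesis on $y_0$ is needed.

\begin{theorem}\label{thm:transient}
Let $(\omega_j)_{j\ge1}$ be any sequence in $(0,1/3]$. There are a compact nonexpansive problem in $\RR^3$, with $f$ continuous, $g$ Lipschitz and $Y$ convex containing $0$, and positive numbers $r_j\to0$, such that
$$V^s_{\delta_0}(0)-\inf_{j\ge1}\ r_j^2\,(\cos\omega_js-1)\longrightarrow0\qquad(s\to\infty).$$
If $s\mapsto V^s_{\delta_0}(0)$ is asymptotically quasi-periodic with frequency vector $\tilde\omega$, then every $\omega_j$ is an integer combination of the coordinates of $\tilde\omega$. In particular, it is not asymptotically quasi-periodic when the $\omega_j$ are rationally independent.
\end{theorem}

\begin{remark}
Adding contracting coordinates gives the same example in every dimension $d\ge3$. We do not know whether, for $d=2$, the delayed values from non-absorbed states are always asymptotically periodic.
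\end{remark}

\subsection{Three examples}

In each example all the fields are dissipative.

\medskip\noindent\textbf{Example 1: every pair allowed by \eqref{eq:km} occurs.}
Let $k\le m$ and $k+m\le d$. On $\mathbb C^k\times\RR^{m-k}\times\RR^{d-k-m}$ consider
$$z_j'=i\omega_jz_j,\qquad x'=0,\qquad w'=u-w .$$
Here the $\omega_j$ are rationally independent, and $U$ is the unit ball of the last factor. Take for $D=Y$ the product of $k$ unit discs, the unit ball of $\RR^{m-k}$, and $U$. The cells are the sets $\{(z,x)\}\times U$, and the ergodic classes are parametrized by $(|z_1|,\dots,|z_k|,x)$. For $g=\sum_j\operatorname{Re}z_j$ and $z_j(0)=1$ we get $V^s_{\delta_0}=\sum_j\cos\omega_js$, so the values do see all $k$ frequencies.

\medskip\noindent\textbf{Example 2: the space $X$ can be curved.}
Let $H$ be a compact connected subgroup of $SO(d)$. Let $U$ be the unit ball of its Lie algebra, $f(y,u)=uy$, and $D=\RR^d$. For large $t$ the set $R_t(y)$ is the orbit $Hy$, so $X=\RR^d/H$. For the scalar action of the circle on $\mathbb C^2$, this is the cone over the two-sphere of radius $1/2$.

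\medskip\noindent\textbf{Example 3: cells need not move rigidly.}
Use cylindrical coordinates $(r,\alpha,z)$ near $p=(1,0,0)\in\RR^3$. Let $\rho=1/10$ and $U=[-\rho/4,\rho/4]$, and let $Z_u$ be the field
$$r'=-z,\qquad z'=r-1,\qquad\alpha'=u-\alpha .$$
The Lie derivative of $dr^2+dz^2+r^2d\alpha^2$ along $Z_u$ is $-2r(r+z)\,d\alpha^2$. Hence $Z_u$ is dissipative on the ball $B(p,3\rho)$.

Let $P$ be the projection onto the closed ball $B(p,\rho)$. Let $\chi$ be smooth, equal to $1$ on $B(p,2\rho)$ and supported in $B(p,3\rho)$. The Jacobian of $y-P(y)$ is positive semidefinite, and it is at least $\frac12I$ outside $B(p,2\rho)$. So for large $\Lambda$ the fields
$$f(y,u)=\chi(y)Z_u(y)-\Lambda\,(y-P(y))$$
are dissipative on $\RR^3$.

The set $Y=\{(r-1)^2+z^2\le\rho^2/4,\ \alpha\in U\}$ lies in $B(p,\rho)$ and is invariant. Its cells are the circular arcs on which $r$ and $z$ are constant. They turn around the central arc like the filaments of a smoke ring, and their lengths $r\rho/2$ oscillate. Thus the conclusion of \cite{DS} fails for reachable sets, although the frequency count holds.

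\subsection{Implications for the general limit value}

\begin{corollary}\label{cor:Vstar}
Let $\mathcal J$ be compact nonexpansive. For absorbed $y_0\in Y$,
$$V^*(y_0)=\sup_\theta\ \min_{\TT^k}\ \Phi_\theta .$$
In particular $V^*$ is constant on each ergodic class contained in $Y$. Conversely, if $D=Y$, every continuous function on $X/\TT^k$ is induced by $V^*$ for some continuous cost.
\end{corollary}

\begin{proof}
Replacing $\theta$ by its translates in \eqref{eq:Vstar} shows that $V^*=\sup_\theta\liminf_{s\to\infty}V^s_\theta$. Every half-line $\{s\omega:s\ge T\}$ is dense in $\TT^k$, so Theorem \ref{thm:values} gives the formula. If $y_0$ lies in the class $Z$, the sets $K(\varphi)$ are the cells of $Z$, and the formula reads $V^*(y_0)=\sup_\theta\min_ZV_\theta$.

For the converse, lift the given function to $M$ and extend it continuously to $Y$. This cost is constant along every trajectory in $M$.
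\end{proof}

So $m$ counts the parameters on which $V^*$ can depend at recurrent states, and the inequality $k\le m$ says that each frequency requires one of them. In the extreme case no assumption on the initial state is needed.

\begin{corollary}\label{cor:mixing}
Assume (A.1) and (A.3), with $D=Y$ convex. Suppose that $V^*$ is constant on $Y$ for every continuous cost. Then, for every continuous cost,
$$V^s_\theta(y_0)\longrightarrow\min_MV_\theta\qquad(s\to\infty),$$
uniformly in $y_0\in Y$ and in $\theta$.
\end{corollary}

\begin{proof}
If there were two ergodic classes $Z$ and $Z'$, the cost $\dist(\cdot,Z)$ would give them different limit values. So $X$ is a single orbit. It contains a fixed point, hence $M$ is a single cell.

Now take $g=-\dist(\cdot,M)$. Then $V^*=0$ on $M$, hence on $Y$. By Lemma \ref{lem:shadow} below, $\dist(\cdot,M)$ is nonincreasing along every trajectory. A positive limit along one trajectory would make the limit of the Ces\`aro values negative. So every state is absorbed.

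Theorem \ref{thm:values} now gives $R_s(y_0)\to M$. The convergence is uniform on $Y$ because the maps $R_s$ are $1$-Lipschitz. We conclude with \eqref{eq:dpp} below.
\end{proof}

Convexity is needed here: take the unit circle as invariant set of a plane rotation.

\section{Proof of Theorems \ref{thm:structure} and \ref{thm:values}}\label{sec:proof}

\subsection{Some preliminary results}

The first lemma is due to \cite{QR}. We recall a short argument, which needs no continuity of $f$ in the control.

\begin{lemma}\label{lem:shadow}
\begin{itemize}
\item[(a)] Each $R_t$ is $1$-Lipschitz: $d_H(R_t(y),R_t(z))\le\|y-z\|$.
\item[(b)] The distance to a closed invariant set is nonincreasing along trajectories.
\item[(c)] The functions $V_\theta$ have on $Y$ the same modulus of continuity as $g$, and
\begin{equation}\label{eq:dpp}
V^s_\theta(y_0)=\min_{R_s(y_0)}V_\theta\qquad(y_0\in Y).
\end{equation}
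\end{itemize}
\end{lemma}

\begin{proof}
Fix $T>0$, a trajectory $x(\cdot)$ from $y$, and a mesh size $h$. We build a trajectory $\tilde x(\cdot)$ from $z$. At a mesh time $t_j$, put $p=x(t_j)-\tilde x(t_j)$. Choose $b\in U$ such that $\langle p,f(\tilde x(t_j),b)\rangle$ is within $h$ of its supremum, and hold $b$ until the next mesh time. By (A.3),
$$\langle p,\,f(x(t_j),a)-f(\tilde x(t_j),b)\rangle\le h\qquad\text{for all }a\in U .$$
On $[0,T]$ all velocities are bounded, and $f$ is Lipschitz in the state. Hence $\frac d{dt}\|x-\tilde x\|^2\le Ch$ almost everywhere, with $C$ independent of $h$. Thus $\|x-\tilde x\|\le\|y-z\|+\varepsilon$ on $[0,T]$ when $h$ is small.

This gives (a), and (b) follows. Letting $T\to\infty$ gives the modulus of continuity in (c). Formula \eqref{eq:dpp} follows by splitting the control at time $s$.
\end{proof}

Let $\mathcal S$ be the set of $1$-Lipschitz maps $S$ from $D$ to the nonempty compact subsets of $D$ such that $\dist(z,Y)\le\dist(y,Y)$ for all $z\in S(y)$. By Ascoli's theorem, $\mathcal S$ is compact and metrizable for locally uniform convergence. Put $S(A)=\bigcup_{y\in A}S(y)$ and $(SS')(y)=S(S'(y))$. This product makes $\mathcal S$ a semigroup. It is jointly continuous, because
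$$d_H\big(S_1S_1'(y),S_2S_2'(y)\big)\le d_H\big(S_1'(y),S_2'(y)\big)+\max_{z\in S_2'(y)}d_H\big(S_1(z),S_2(z)\big).$$
By Lemma \ref{lem:shadow}, $t\mapsto R_t$ is a continuous path in $\mathcal S$, and $R_{t+s}=R_tR_s$. Let $G$ be the set of its limit points as $t\to\infty$.

\begin{lemma}\label{lem:group}
$G$ is a compact connected abelian group. Let $E$ be its identity. Then $t\mapsto R_tE$ is a continuous homomorphism from $\RR_+$ to $G$ with dense image, and
\begin{equation}\label{eq:asym}
d_H\big(R_t(y),R_tE(y)\big)\longrightarrow0\qquad(y\in D).
\end{equation}
Every set $E(y)$ is connected.
\end{lemma}

\begin{proof}
$G$ is a decreasing intersection of compact connected sets. It is a commutative semigroup, and $R_tG\subseteq G$.

Let $S=\lim R_{t_n}$ and $S'=\lim R_{t_n'}$ belong to $G$. After extraction, $t_n'-t_n\to\infty$ and $R_{t_n'-t_n}$ converges to some $S''\in G$. Then $S''S=S'$. So $G$ is a group, and by compactness its inversion is continuous.

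If $R_{t_n}\to S$ with $t_n\to\infty$, then $R_{t_n}E\to SE=S$. This proves both the density and \eqref{eq:asym}.

Finally, two controls are joined by the family of controls that switch from one to the other at a variable time. So $R_t(y)$ is connected, and so is the Hausdorff limit $E(y)$.
\end{proof}

\subsection{Main part of the proof}

In \textbf{Part A} we define the cells and identify the ergodic classes. \textbf{Part B} establishes the geometry of $X$, and \textbf{Part C} counts the frequencies. \textbf{Part D} returns to the values.

\bigskip\noindent\textbf{Part A.}
Call a nonempty compact set $A\subseteq D$ a \emph{cell} if $E(y)=A$ for every $y\in A$. Cells are connected and pairwise disjoint.

Every set $E(y)$ contains a cell. Indeed, $E(E(y))=E(y)$, so by Zorn's lemma $E(y)$ contains a minimal nonempty compact set $A$ with $E(A)\subseteq A$. For $z\in A$, the set $E(z)\subseteq A$ has the same property, so it equals $A$.

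Let $A$ be a cell and $S\in G$. For $y\in A$ we have $S(y)=SE(y)=S(A)$. If $z\in S(A)$, then $S^{-1}(z)\subseteq E(A)=A$, and therefore
$$E(z)=S\big(S^{-1}(z)\big)=S(A).$$
So $S(A)$ is a cell. Thus $G$ acts continuously on the set $X$ of cells. Both $S$ and $S^{-1}$ are $1$-Lipschitz for $d_H$, so the action is isometric. Moreover $R_t(A)=(R_tE)(A)$, and \eqref{eq:asym} gives $d_H(R_t(y),R_t(A))\to0$ for $y\in A$.

The set $Z_A=\bigcup_{S\in G}S(A)$ is compact and invariant. A closed invariant set that contains a point $y$ contains $S(y)$ for all $S\in G$. Hence it contains a cell $A\subseteq E(y)$, and with it all of $Z_A$. It follows that the ergodic classes are exactly the sets $Z_A$, and that $M$ is the union of the cells. In particular $M$ is nonempty and invariant.

To see that $M$ is closed, let $y_n\in M$ tend to $y$. The cells $E(y_n)$ converge to $E(y)$, which therefore contains $y$. Any $z\in E(y)$ is a limit of points $z_n\in E(y_n)$, so
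$$E(z)=\lim E(z_n)=\lim E(y_n)=E(y).$$
Thus $E(y)$ is a cell.

\bigskip\noindent\textbf{Part B.}
Let $A,B$ be cells and $y\in A$, and let $z$ be a point of $B$ nearest to $y$. Then
$$\dist(y,B)\le d_H(A,B)=d_H\big(E(y),E(z)\big)\le\|y-z\|=\dist(y,B).$$
Hence
\begin{equation}\label{eq:equi}
\dist(y,B)=d_H(A,B)\qquad\text{for every }y\in A .
\end{equation}
So $E:M\to X$ is $1$-Lipschitz and maps the closed balls of $M$ onto those of $X$. Consequently $X$ is proper, and its Hausdorff dimension is at most $d$.

\emph{Midpoints.} Let $A,B,y,z$ be as above, and put $\ell=d_H(A,B)$. The point $c=(y+z)/2$ lies in $D$, by convexity. Choose a cell $C\subseteq E(c)$. For $w\in C$,
$$\dist(w,A)\le d_H\big(E(c),E(y)\big)\le\ell/2,$$
and likewise $\dist(w,B)\le\ell/2$. By \eqref{eq:equi}, $C$ is a midpoint of $A$ and $B$. A proper space with midpoints is geodesic.

\emph{Curvature.} Let $A,B_1,B_2,B_3$ be distinct cells. Fix $y\in A$ and nearest points $z_i\in B_i$. Then
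$$d_H(A,B_i)=\|y-z_i\|,\qquad d_H(B_i,B_j)\le\|z_i-z_j\| .$$
So $\tilde\angle B_iAB_j$ is at most the Euclidean angle between $z_i-y$ and $z_j-y$. The three angles between three vectors sum to at most $2\pi$. This proves (i).

\emph{A fixed point.} Put $\psi(A)=\max_{y\in A}\|y\|^2$. Let $C$ be any midpoint of two cells $A,B$ at distance $\ell$, and let $w\in C$. By \eqref{eq:equi} there are $a\in A$ and $b\in B$ with $\|w-a\|=\|w-b\|=\ell/2$, and necessarily $\|a-b\|\ge\ell$. Hence $w=(a+b)/2$ and $\|a-b\|=\ell$. The parallelogram law gives
\begin{equation}\label{eq:convex}
\psi(C)\le\tfrac12\psi(A)+\tfrac12\psi(B)-\tfrac14\ell^2 .
\end{equation}
Isometries preserve midpoints, so $\bar\psi(A)=\max_{S\in G}\psi(S(A))$ also satisfies \eqref{eq:convex}. This function is continuous and has compact sublevel sets. It therefore has a unique minimizer $o\in X$. Since $\bar\psi$ is $G$-invariant, $o$ is fixed by $G$.

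\bigskip\noindent\textbf{Part C.}
The image of $G$ in the isometry group of $X$ is compact, connected and abelian. By (F2) it is a torus $\TT^k$. The image of $R_tE$ has the form $t\omega$. It is dense, so the coordinates of $\omega$ are rationally independent. This proves (ii).

Let $n=\dim X$. By Part A and (F1), the ergodic classes form an Alexandrov space $X/\TT^k$, of some dimension $m$.

\emph{We have $2k\le n$.} If $n\le1$, a connected group of isometries with a fixed point is trivial. Let $n\ge2$. The torus acts by isometries on $\Sigma_o$. An element acting trivially there maps each geodesic from $o$ to one with the same direction and length. By (F1) it is the identity, so the action on $\Sigma_o$ is effective.

This action is also continuous. Angles are limits of comparison angles, so the homomorphism from $\TT^k$ to the compact group of isometries of $\Sigma_o$ is Borel, and a Borel homomorphism between compact metrizable groups is continuous. Now (F3), with $r=n-1$, gives $2k\le n$.

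\emph{We have $n=k+m$.} An isometry that fixes a nonempty open set pointwise is the identity: apply (F1) to the geodesics leaving a point of that set. So each nontrivial element of $\TT^k$ has a nowhere dense closed set of fixed points. There are only countably many elements of finite order, and every nontrivial closed subgroup contains a nontrivial one. By Baire's theorem, some point of $X$ has trivial stabilizer.

By Gleason's theorem \cite[Chapter II]{Bre}, a neighbourhood of this free orbit is homeomorphic to the product of $\TT^k$ with an open subset of $X/\TT^k$. By (F1), applied to the quotient, $X$ has an open subset that is a manifold of dimension $k+m$. By (F1) for $X$ and invariance of dimension, $n=k+m$.

Together with $2k\le n\le d$, this proves (iii).

\emph{Proof of (iv).} Suppose that all cells are points. Then $R_t(y)$ is a single point for every $y\in M$. All constant controls then give the same trajectory from $y$, so $f(y,u)$ does not depend on $u$.

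Under the hypothesis of (iv), some cell therefore has positive diameter. So there are $r>0$ and an open ball of $X$ whose cells all have diameter at least $r$. These cells lie in a bounded subset of $\RR^d$.

Take $N$ of them with mutual distances at least $\varepsilon$. By \eqref{eq:equi}, their open $\varepsilon/2$-neighbourhoods in $\RR^d$ are disjoint. A connected set of diameter at least $r$ contains at least $r/\varepsilon$ points with mutual distances at least $\varepsilon$. So each neighbourhood has volume at least a constant times $r\varepsilon^{d-1}$. Hence $N=O(\varepsilon^{1-d})$, and the ball has dimension at most $d-1$. By (F1), $n\le d-1$. Theorem \ref{thm:structure} is proved.

\bigskip\noindent\textbf{Part D.}
Let $y_0\in Y$ be absorbed. We first show that $E(y_0)\subseteq M$. Put
$$\beta(y)=\max_{z\in E(y)}\dist(z,M).$$
By Lemma \ref{lem:shadow}(b), the function $t\mapsto\max_{R_t(y)}\dist(\cdot,M)$ is nonincreasing. Its limit equals $\max_{S(y)}\dist(\cdot,M)$ for every $S\in G$. Taking $S=E$ and $S=ER_1$, we obtain
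$$\beta(y)\le\dist(y,M),\qquad\beta(y)=\max_{z\in R_1(y)}\beta(z).$$
Suppose that $\beta(y_0)>0$. As $\beta$ is continuous, we can concatenate controls on unit intervals, losing at most $2^{-j-1}\beta(y_0)$ in $\beta$ on the $j$-th interval. The resulting trajectory is at distance at least $\beta(y_0)/2$ from $M$ at all integer times. This contradicts absorption. Hence $E(y_0)\subseteq M$.

If $z\in E(y_0)$, the cell $E(z)$ of $z$ is contained in $E(y_0)$. So $E(y_0)$ is the union of a compact family $\mathcal A$ of cells. Define
$$K(\varphi)=\bigcup_{A\in\mathcal A}\varphi\cdot A\qquad(\varphi\in\TT^k).$$
This is a compact subset of $Y$ that depends continuously on $\varphi$, and $K(s\omega)=R_sE(y_0)$. By \eqref{eq:asym}, $d_H(R_s(y_0),K(s\omega))\to0$. The statement on the values follows from \eqref{eq:dpp}, since all the $V_\theta$ share one modulus of continuity. Theorem \ref{thm:values} is proved.

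\section{Proof of Theorem \ref{thm:transient}}\label{sec:transient}

We place a small vortex on each face of a convex cone with infinitely many faces. The control $j$ drives the state along the $j$-th face into its vortex. Any other control moves the state away from that face, irreversibly. The phase of the $j$-th vortex therefore cannot be changed for free.

\bigskip\noindent\textbf{The dynamics.}
Let $U=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers. Put $a_j=2^{-j}$, $a_\infty=0$, and
$$c_j=(\cos a_j,\ \sin a_j,\ 1),\qquad\nu_j=\tfrac1{\sqrt2}\,(-\cos a_j,\ -\sin a_j,\ 1).$$
The $\nu_j$ are unit vectors, and
$$\langle\nu_i,\nu_j\rangle\ge0,\qquad\langle\nu_i,c_j\rangle=\langle\nu_j,c_i\rangle=\frac{1-\cos(a_i-a_j)}{\sqrt2}.$$
In particular $c_j\perp\nu_j$. For finite $j$ let
$$r_j=\tfrac14\inf_{i\in U,\ i\ne j}\langle\nu_j,c_i\rangle\in\big(0,\tfrac14\big),$$
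and let $r_\infty=0$. Then $r_j\to0$.

Let $J_j$ be a quarter turn of the plane $\nu_j^\perp$. Let $\Omega_j$ be equal to $\omega_j$ on $[0,2r_j]$, to $0$ on $[3r_j,\infty)$, and affine in between. On $\nu_j^\perp$ define
$$b_j(z)=-(\|z\|-r_j)_+\,\frac z{\|z\|}+\Omega_j(\|z\|)\,J_jz,\qquad b_\infty(z)=-z .$$
These fields are uniformly Lipschitz, and $\|b_j(z)+z\|\le2r_j$.

They are also dissipative. For $\rho=\|z\|<r_j$ the field is a rigid rotation. For $\rho>r_j$ the symmetric part of its Jacobian, in the polar frame, is
$$\begin{pmatrix}-1&\rho\,\Omega_j'/2\\ \rho\,\Omega_j'/2&-(1-r_j/\rho)\end{pmatrix}.$$
Where $\Omega_j'\ne0$ we have $|\rho\,\Omega_j'|\le1$ and $1-r_j/\rho\ge1/2$. So the matrix is negative semidefinite.

Put $h_j(y)=\langle\nu_j,y\rangle$, and write $y=c_j+z+h_j(y)\nu_j$ with $z\in\nu_j^\perp$. Let $\kappa$ be the projection of $\RR$ onto $[0,1]$. Define
$$f(y,j)=b_j(z)+\big(\kappa(h_j(y))-h_j(y)\big)\nu_j .$$
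Then $f$ is continuous and uniformly Lipschitz in $y$, and each $f(\cdot,j)$ is dissipative. We can write $f(y,j)=q_j(y)-y$, where
$$q_j(y)=c_j+\kappa(h_j(y))\,\nu_j+\big(b_j(z)+z\big)$$
is bounded uniformly in $j$. Let $Y$ be the closed convex hull of $0$ and of all the points $q_j(y)$, and let $\Delta$ be its diameter. The set $Y$ is compact, and it is invariant by the variation of constants formula.

\bigskip\noindent\textbf{Irreversibility.}
Fix a finite $j$. For $i\ne j$ we have $\langle\nu_j,c_i\rangle\ge4\max(r_i,r_j)$, so
$$h_j(q_i(y))\ge\langle\nu_j,c_i\rangle-2r_i\ge2r_j .$$
Also $h_j(q_j(y))=\kappa(h_j(y))$. Hence $h_j\ge0$ on $Y$. Along a trajectory in $Y$,
$$h_j'\ge2r_j-h_j\quad\text{when }\uu(t)\ne j,\qquad\qquad h_j'=0\quad\text{when }\uu(t)=j\text{ and }h_j\le1 .$$
Let $x_j(\cdot)$ be the trajectory from $0$ under the constant control $j$. It lies in $\nu_j^\perp$. We claim that every trajectory $\yy$ from $0$ satisfies
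\begin{equation}\label{eq:pin}
r_j\,\|\yy(s)-x_j(s)\|\le\Delta\,h_j(\yy(s))\qquad(s\ge0).
\end{equation}
This is clear if $h_j(\yy(s))\ge r_j$. Otherwise $h_j<r_j$ throughout $[0,s]$, because $h_j'\ge0$ wherever $h_j\le2r_j$. Then $h_j'\ge r_j$ whenever $\uu\ne j$. So the set of times $t\le s$ with $\uu(t)\ne j$ has measure at most $h_j(\yy(s))/r_j$.

Since $f(\cdot,j)$ is dissipative, $\|\yy-x_j\|$ can increase only at those times. It then increases at rate at most $\|q_{\uu(t)}(\yy)-q_j(\yy)\|\le\Delta$. This proves \eqref{eq:pin}.

\bigskip\noindent\textbf{The cost.}
The vector $x_j(s)-c_j$ has length $r_j+(\sqrt2-r_j)e^{-s}$. For large $s$ it turns with angular velocity $\omega_j$. So there is a unit vector $e_j\in\nu_j^\perp$ with
$$\langle e_j,\,x_j(s)-c_j\rangle-r_j\cos\omega_js\longrightarrow0 .$$
On $Y$ put
$$g_j(y)=r_j\big(\langle e_j,y-c_j\rangle-r_j\big)+\Delta\,h_j(y),\qquad g=\inf_{1\le j<\infty}g_j .$$
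The $g_j$ are uniformly bounded and uniformly Lipschitz on $Y$. So $g$ is Lipschitz, and we extend it to a bounded Lipschitz function on $\RR^3$. The problem is compact nonexpansive.

By \eqref{eq:pin}, $g_j(\yy(s))\ge g_j(x_j(s))$ for every control. Exchanging the infima over $j$ and over the controls gives
$$V^s_{\delta_0}(0)=\inf_j\ r_j\big(\langle e_j,\,x_j(s)-c_j\rangle-r_j\big).$$
The $j$-th term differs from $r_j^2(\cos\omega_js-1)$ by a quantity that tends to $0$ as $s\to\infty$ and is $O(r_j)$ uniformly in $s$. Since $r_j\to0$, we obtain
$$V^s_{\delta_0}(0)-W(s)\to0,\qquad W(s)=\inf_j\ r_j^2(\cos\omega_js-1).$$

\bigskip\noindent\textbf{The frequencies.}
The function $W$ is almost periodic on $\RR$, as a uniform limit of minima of finitely many periodic functions. Suppose that $V^s_{\delta_0}(0)-\Phi(s\tilde\omega)\to0$, with $\Phi$ continuous on a torus $\TT^l$. Two almost periodic functions whose difference tends to zero at $+\infty$ are equal. So $W(s)=\Phi(s\tilde\omega)$ for all real $s$.

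If $s_n\tilde\omega\to0$ in $\TT^l$, then $W(s_n)\to W(0)=0$, and hence $\cos\omega_js_n\to1$ for every $j$. Therefore $s\tilde\omega\mapsto e^{i\omega_js}$ is a well-defined continuous character of a subgroup of $\TT^l$. It extends to the closure of that subgroup, and then to $\TT^l$. This means that $\omega_j$ is an integer combination of the coordinates of $\tilde\omega$. Theorem \ref{thm:transient} is proved.

\end{document}
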